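# Two Scalar Gated Linear Recurrences Generate Elliptic Diffusions Exactly

Claude

*Autonomous unpublished manuscript*

## Abstract

Stacks of gated linear recurrences can be simulated in parallel over time, which makes them an attractive replacement for nonlinear Neural SDEs. Their expressivity has so far been justified by approximation theorems in which the state grows with the required accuracy. We prove an exact statement with a state of fixed size. Take any smooth elliptic diffusion on a closed connected manifold, or any smooth elliptic ultracontractive diffusion on $\mathbb R^d$, and observe it on a uniform time grid. The resulting infinite sequence has exactly the law of a memoryless readout of **two real variables**, each of which obeys a linear recurrence. The gates and the readout are $C^\infty$ and periodic in time, and the recurrences are contracting with nonnegative multipliers. The number two does not depend on the dimension, the mesh or the mixing time, and it is optimal for stable stacks. Moreover, no depth compensates for removing the multiplicative gate, and an analytic readout can require $d/2$ states. On closed manifolds, replacing the gates and the readout by neural networks gives an almost sure error bound over the whole infinite horizon.

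## 1 Introduction

A model calibrated to expectations of path functionals is judged only by the law of its paths. It need not reproduce the way in which the true dynamics respond to their noise. Piatti, Iannucci and Cass (2026) use this freedom to replace the nonlinear drift and diffusion of a Neural SDE by a stack of linear layers, called SLiSDE, in which each layer gates the next. The stack is evaluated by parallel scans, and its terminal laws are dense in the 2-Wasserstein space.

Their theorem concerns one marginal, whereas running maxima and barrier probabilities depend on the whole path. This raises a structural question. How much recurrent state does a gated linear stack need in order to produce the path law of a nonlinear diffusion?

One would expect the answer to grow with the accuracy, the dimension and the length of the memory. A diffusion has a transition operator of infinite rank, and its next move depends nonlinearly on its current position. A stack has no nonlinear feedback, and it never sees its own output.

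We show that, for diffusions on closed manifolds and for strongly confined diffusions on $\mathbb R^d$, two scalars give the exact law at all grid times.

### Related work.

The expressivity of linear controlled differential equations was studied by Muça Cirone et al. (2024) and Walker et al. (2025). The closest generative result is due to Berndt et al. (2026). They approximate, in $W_\infty$ on a bounded interval, continuous causal images of compactly supported path laws. Approximation on unbounded intervals goes back to the fading-memory theorem of Boyd and Chua (1985). In these results the hidden dimension is chosen after the accuracy.

Diagonal recurrences are known to be weak at tracking a state driven by prescribed inputs (Merrill et al., 2024; Shakerinava et al., 2026; Heo et al., 2026). With nonnegative multipliers and finite precision they cannot even track parity (Sarrof et al., 2024). These results do not restrict a generator, which may choose how it uses its noise. That sampling can be easier than computing is a familiar theme in circuit complexity (Viola, 2012).

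Kontoyiannis and Meyn (2017) approximate diffusions by finite-state hidden Markov models. Exact representations of Markov chains are available through random maps (Jost et al., 2015), which are nonlinear in the state, and through finitary codings (Angel and Spinka, 2021), which inspect a random and unbounded stretch of the noise. Veeravalli and Raginsky (2024) study pathwise realisation by nonlinear systems.

Our proof borrows several ideas. We reserve a regeneration component as in Nummelin (1978), propagate a signed linear state as in observable operator models (Jaeger, 2000), and verify the law through an intertwining identity in the spirit of Rogers and Pitman (1981). Lemma A.1 uses the averaging over signs that shows nearly maximally mixed states to be separable (Braunstein et al., 1999). It also uses the classical device of passing a smooth curve through a rapidly convergent sequence (Kriegl and Michor, 1997).

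### Contributions.

- **Exact realisation.** Two scalar layers generate every Markov chain with a smooth positive transition density on a closed connected manifold (Theorem 4.1).
- **Other state spaces.** The same holds for ultracontractive diffusions on $\mathbb R^d$ and for finite continuous-time chains (Theorem 4.2).
- **Optimality.** One layer is not enough, the multiplicative gate cannot be removed at any depth, and $C^\infty$ cannot be replaced by analytic (Theorem 4.3).
- **Neural gates.** Networks whose size grows more slowly than any power of $1/\epsilon$ achieve error $\epsilon$ at all times simultaneously, still with two recurrent scalars (Corollary 4.4).

## 2 Mathematical Background

### 2.1 Target processes

Let $M$ be a closed connected manifold, where closed means compact without boundary. A *smooth chain* on $M$ is a Markov chain whose kernel $P$ has a $C^\infty$, strictly positive density. The main example is $(X_{kh})_{k\ge0}$, where $h>0$ and $X$ is a diffusion with smooth coefficients and positive definite diffusion matrix. Reversibility is not assumed. The Euler–Maruyama scheme of a smooth elliptic SDE on a torus is another example.

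A smooth chain has a unique invariant law $\pi$, with a smooth positive density. We take all densities relative to $\pi$ and write $dx$ for $\pi(dx)$. The one-step density $p$ and the $n$-step density $p_n$ then satisfy

$$
\int p(x,y)\,dy=\int p(x,y)\,dx=1,\qquad \|p_n-1\|_\infty\to0. \tag{1}
$$

The convergence is exponential, by Doeblin's argument.

A diffusion on $\mathbb R^d$ is called *ultracontractive* here if it has smooth coefficients, a positive definite diffusion matrix, no explosion, an invariant probability $\pi$, and a bounded transition density relative to $\pi$ at every positive time. Langevin diffusions in polynomial potentials such as the double well $|x|^4/4-|x|^2/2$ are standard examples (Kavian et al., 1993).

### 2.2 Affine recurrences

Affine maps are closed under composition. Once the coefficients of $Z_{k+1}=a_kZ_k+b_k$ are known, its first $T$ iterates can therefore be computed with $O(T)$ work and $O(\log T)$ parallel depth (Blelloch, 1990). A stack of $L$ such recurrences costs $L$ scans.

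## 3 Scalar Gated Stacks

Let $\xi_1,\xi_2,\dots$ be independent and uniform on $[0,1]^m$. They can be obtained by applying the normal distribution function to standardised Brownian increments. A *stack with $L$ scalar layers* has state $Z_k=(Z^1_k,\dots,Z^L_k)$, with $Z_1$ independent of the noise, and evolves by

$$
Z^\ell_{k+1}=a^\ell_k(Z^1_k,\dots,Z^{\ell-1}_k,\xi_k)\,Z^\ell_k+b^\ell_k(Z^1_k,\dots,Z^{\ell-1}_k,\xi_k). \tag{2}
$$

A diagonal layer of width $j$ counts as $j$ scalar layers. The stack has *no flow gate* if every multiplier $a^\ell_k$ depends on $\xi_k$ alone.

The output $Y_k$ is drawn, with fresh randomness, from a readout density $r_k(Z_k,\cdot)$. It is never fed back into the state.

**Assumption 3.1 (Smoothness and stability).** The state lies in a compact box $\mathcal Z$ that Eq. 2 maps into itself. The functions $a_k^\ell$, $b_k^\ell$ and $r_k$ are $C^\infty$ up to the boundary and have a common period $n$ in $k$. For every $\ell$,
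$$\prod_{k=1}^n\sup|a^\ell_k|<1.$$

The stack *generates* a chain $X$ if, for every $x$, some law of $Z_1$ makes $(Y_k)_{k\ge1}$ equal in law to $(X_k)_{k\ge1}$ given $X_0=x$. The gates and the readout may not depend on $x$.

**Remark 3.1 (Role of smoothness).** With a merely measurable readout, one could store a history in the digits of a real number. Under Assumption 3.1, small errors in the gates cause uniformly small errors in the state and in the readout, which rules out this device.

**Remark 3.2 (Relation to SLiSDE).** Eq. 2 has the triangular structure of discretised gated in-flow stacking, and periodicity corresponds to its sinusoidal time features. We allow general smooth gates that also read the current noise, and a nonlinear stochastic readout. The implementation of Piatti et al. (2026) uses specific gated linear units and a linear readout. Our results concern the recurrent structure rather than that parameterisation.

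## 4 Theoretical Results

We address three questions:

1. which laws a stack can generate exactly (Theorems 4.1 and 4.2);
2. which features of the stack are indispensable (Theorem 4.3);
3. what survives when the gates are finite networks (Corollary 4.4).

The proofs are in Appendix A.

**Standing assumptions.** Stacks satisfy Assumption 3.1, except for the network approximations in Corollary 4.4. The mesh $h>0$ is arbitrary and fixed.

**Theorem 4.1 (Exact realisation by two scalars).** *Let $X$ be a smooth chain on a closed connected manifold $M$, and let $\theta\in(0,1)$. There are a period $n$, smooth functions*
$$a:[0,1]\times[0,1]^7\to[0,\theta],\qquad b:[0,1]\times[0,1]^7\to\mathbb R,$$
*and smooth positive readouts $r_1,\dots,r_n$ such that the following stack on $[0,1]\times[-1,1]$ generates $X$:*

$$
(v_{k+1},s_{k+1})=
\begin{cases}
\bigl(\xi_k^1,\ a(v_k,\xi_k)\,s_k+b(v_k,\xi_k)\bigr), & n\mid k,\\[2pt]
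(v_k,s_k), & \text{otherwise.}
\end{cases} \tag{3}
$$

In particular, this one model reproduces the expectation of every integrable functional of the grid path, at every horizon. If $X$ comes from a diffusion, the pieces between grid points are conditionally independent bridges, so they can be filled in without any further recurrence.

The construction cuts time into blocks longer than the mixing time. The variable $v$ is a fresh label for each block, and given $(v,s)$ the outputs in that block are independent. The strong dependence across the boundary of two blocks passes through the offset $b$.

What remains is a weak dependence of infinite rank and infinite range. The variable $s$ carries one random linear measurement of this infinite-dimensional correction, in a direction tied to the label. The multiplier $a$ transfers the measurement from one random direction to the next. Averaging over the directions restores the whole correction.

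**Theorem 4.2 (Other state spaces).** *Let $X$ be an ultracontractive diffusion on $\mathbb R^d$, or an irreducible continuous-time chain on a finite set. Then $(X_{kh})$ is generated by a stack of the form of Eq. 3.*

Some confinement is necessary. By Scheffé's lemma the densities $r_1(z,\cdot)$, $z\in\mathcal Z$, form a compact subset of $L^1$. A chain generated by a stack therefore has a tight family of one-step laws.

An arbitrary smooth elliptic SDE on $\mathbb R^d$ is nevertheless covered until it leaves any prescribed ball. It suffices to modify the coefficients outside that ball so that they are periodic, and to apply Theorem 4.1 on a large torus.

**Theorem 4.3 (Optimality).**

*(a) Flow gate. Suppose the kernel of a smooth chain has an eigenvalue $\lambda$ with $\lambda^n\notin\mathbb R$ for all $n\ge1$. Then no stack without a flow gate generates the chain, whatever its number of layers. In particular, one scalar layer does not suffice.*

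*(b) Analytic readout. Suppose a stack with $L$ scalar layers generates Brownian motion on a closed connected $d$-dimensional Riemannian manifold, sampled with mesh $h$. If $z\mapsto r_2(z,\cdot)\in L^2(M)$ extends holomorphically to a complex neighbourhood of $\mathcal Z$, then $L\ge d/2$.*

Part (a) applies to Brownian motion on the unit sphere $S^2$ with a rigid rotation of angular speed $c$ as drift. Here $\lambda=e^{h(-1+ic)}$, and we take $ch$ to be an irrational multiple of a full turn.

The density theorem of Piatti et al. (2026) is proved with the multiplicative gate switched off. Part (a) identifies a task for which that gate is needed.

**Corollary 4.4 (Neural gates, uniformly in time).** *In Theorem 4.1, embed $M$ in a Euclidean space and fix $\gamma>0$. For every $\epsilon\in(0,1)$ there are ReLU networks $\hat a,\hat b,\hat g_1,\dots,\hat g_n$, with at most $C\epsilon^{-\gamma}$ weights in total, that have the following property.*

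*Run Eq. 3 with $\hat a,\hat b$, and set $\hat Y_k=\hat g_k(v_k,\hat s_k,\zeta_k)$, where $\hat g_k$ is $n$-periodic and $\zeta_k$ is fresh i.i.d. noise. For every $x$, with the initial law from Theorem 4.1, there is a copy of $X$ started at $x$ such that*
$$\sup_{k\ge1}|\hat Y_k-X_k|\le\epsilon\quad\text{almost surely.}$$
*The constant $C$ does not depend on $\epsilon$ or $x$.*

The probability that the model crosses a barrier thus lies between the true probabilities for barriers shifted by $\pm\epsilon$. This holds for every horizon, however rare the event.

## 5 Conclusion

For the diffusions considered here, nonlinear feedback is not needed to generate the path law. Two stable scalar recurrences produce it exactly, and all the nonlinearity sits in functions that are evaluated in parallel over time.

The result bounds the recurrent state and not the total cost. The derivatives of the gates and the readout, and hence the constant in Corollary 4.4, may grow quickly with the dimension, the mixing time and $1/h$. We make no claim that training finds these gates.

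**Future work.** It remains open whether the periodic clock can be removed. Another question is whether unbounded linear layers extend exact realisation to all geometrically ergodic elliptic diffusions on $\mathbb R^d$.

## A Auxiliary Results and Proofs

Appendix A.1 shows that one scalar label makes any number of variables conditionally independent. Appendix A.2 constructs the passage from one block to the next. Appendix A.3 combines the two to prove Theorem 4.1, and Appendices A.4–A.6 prove the remaining statements.

**Notation.** A *space* is a smooth manifold, possibly a finite set, equipped with a probability measure that has a smooth positive density. Integrals and densities refer to that measure. The circle $\mathbb T=\mathbb R/\mathbb Z$ carries Lebesgue measure, and $I=[-1,1]$. A sequence is *rapidly decreasing* if it is $O(j^{-N})$ for every $N$.

### A.1 Conditional independence from one label

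Let $E_1,\dots,E_r$ be spaces. A function on $I\times E_1\times\dots\times E_r$ is *regular* if it has an expansion

$$
f(s,y)=\sum_{j\ge1}c_j(s)\prod_{i=1}^re_{ji}(y_i) \tag{4}
$$

with the following properties:

- the sequence $\|c_j\|_{C^l}$ is rapidly decreasing for each $l$;
- the $e_{ji}$ are smooth and $|e_{ji}|\le1$;
- on each compact set, each derivative of $e_{ji}$ grows at most polynomially in $j$.

The *size* of the expansion is $\sup_jj^2\|c_j\|_\infty$. If the $E_i$ are closed manifolds, every smooth function is regular, as one sees by expanding in products of Laplace eigenfunctions.

**Lemma A.1 (One-label decomposition).** *Let $f$ be regular with $\inf f>0$, and let each $f(s,\cdot)$ be a probability density. Let $S\subset\{1,\dots,r\}$ be a set of coordinates whose joint marginal does not depend on $s$. Then there are $\eta\in(0,\frac12)$ and smooth functions $f_i$ on $I\times\mathbb R\times E_i$ such that*

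$$
f(s,y)=\int_0^1\prod_{i=1}^rf_i(s,v,y_i)\,dv \tag{5}
$$

*and the following hold.*

1. *Each $f_i(s,v,\cdot)$ is a probability density, and $\inf f_i>0$.*
2. *Each $f_i$, and each of its derivatives in $(s,v)$, is bounded.*
3. *We have $f_i=1$ for $v\notin(\eta,1-\eta)$.*
4. *For $i\in S$, the function $f_i$ does not depend on $s$.*

*Proof.*

*Step 1: small perturbations of the constant density.* Let $g$ be regular, with zero integral for every $s$ and with $S$-marginal independent of $s$. We show that $1+g$ has a decomposition as in Eq. 5 if $g$ has an expansion whose size is below a constant depending only on $r$. The factors will satisfy properties 1, 2 and 4, and equal $1$ for $v\notin(0,1)$.

Split each $e_{ji}$ into its mean and its centred part, multiply out and renormalise. This multiplies the size by at most $8^r$ and gives

$$
g=\sum_jc_j(s)\prod_{i\in S_j}e_{ji}(y_i),\qquad \int e_{ji}=0.
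$$

The terms with $S_j\subset S$ sum to the $S$-marginal of $g$, so in these terms we may replace $c_j(s)$ by $c_j(0)$. The terms with $S_j=\emptyset$ sum to zero. Discard them, together with any term for which $c_j\equiv0$.

For each $1\le m\le r$, choose $\chi_{m,1},\dots,\chi_{m,m}\in C_c^\infty(0,1)$, bounded by $1$, such that their full product has integral $\kappa_m>0$ and every nonempty proper subproduct has integral zero. To construct them, take disjoint translates of a nonnegative bump, indexed by the vectors $\sigma\in\{\pm1\}^m$ with $\prod_i\sigma_i=1$. Give $\chi_{m,i}$ the sign $\sigma_i$ on the translate indexed by $\sigma$.

Choose disjoint intervals $I_j\subset(0,1)$ of lengths $\ell_j=1/(2j^2)$, and let $t_j:I_j\to(0,1)$ be the affine coordinate. With $m=|S_j|$, put

$$
\varepsilon_j=\Bigl(\frac{\|c_j\|_\infty}{\kappa_m\ell_j}\Bigr)^{1/m}.
$$

If the size is small enough, then $\varepsilon_j\le\frac12$ for all $j$.

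Select an index $i_j\in S_j$, outside $S$ whenever possible. Set $\omega_{ji}(s)=c_j(s)/\|c_j\|_\infty$ for $i=i_j$, and $\omega_{ji}=1$ otherwise. Index the functions $\chi_{m,i}$ by $S_j$ and define

$$
f_i(s,v,y_i)=1+\varepsilon_j\,\omega_{ji}(s)\,\chi_{m,i}(t_j(v))\,e_{ji}(y_i),\qquad v\in I_j,\ i\in S_j.
$$

In all other cases set $f_i=1$. The proper subproducts integrate to zero, so

$$
\int_{I_j}\prod_if_i\,dv=\ell_j+c_j(s)\prod_{i\in S_j}e_{ji}(y_i).
$$

Summing over $j$ gives Eq. 5 for $1+g$. Properties 1 and 4 hold by construction.

It remains to check smoothness where the intervals accumulate. Each derivative in $v$ or $y_i$ costs a power of $j$, and $\varepsilon_j$ is rapidly decreasing. For derivatives in $s$ we use the interpolation inequality

$$
\|c\|_{C^l}\le C\,\|c\|_\infty^{1-1/(2r)}\,\|c\|_{C^{2rl}}^{1/(2r)}.
$$

It gives $\varepsilon_j\|\omega_{ji_j}\|_{C^l}\le Cj^2\|c_j\|_\infty^{1/m-1/(2r)}$, which is rapidly decreasing because $m\le r$. The series defining $f_i$ therefore converges locally uniformly with all derivatives. For derivatives in $(s,v)$ alone the convergence is uniform, which gives property 2.

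*Step 2: approximation by a finite mixture.* Fix $N\in\mathbb N$ and $\omega\in(0,1)$. On each $E_i$, choose a finite smooth partition of unity $(\rho_{ia})_a$, with no zero member, such that $e_{1i},\dots,e_{Ni}$ oscillate by at most $\omega$ on each support. One can pull back a fine partition of unity on $[-1,1]^N$. Define

$$
\tilde\rho_{ia}=(1-\omega)\frac{\rho_{ia}}{\int\rho_{ia}}+\omega,\qquad
Q_ie=\sum_a\Bigl(\int e\,\rho_{ia}\Bigr)\tilde\rho_{ia},\qquad Q=Q_1\otimes\dots\otimes Q_r.
$$

Each $Q_i$ is positive, fixes constants and preserves integrals. Moreover $\|e_{ji}-Q_ie_{ji}\|_\infty$ is at most $3\omega$ for $j\le N$, and at most $2$ for all $j$.

Telescope over $i$ in Eq. 4 and interleave the resulting $r$ series. This gives a regular expansion of $f-Qf$ of size at most

$$
r^2\max\Bigl(3\omega\sup_jj^2\|c_j\|_\infty,\ 2\sup_{j>N}j^2\|c_j\|_\infty\Bigr),
$$

which can be made arbitrarily small.

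Let $\tau=\frac12\inf f$. Then

$$
Qf=\tau+\sum_{\mathbf a}m_{\mathbf a}(s)\prod_i\tilde\rho_{ia_i},\qquad
m_{\mathbf a}(s)=\int(f-\tau)\prod_i\rho_{ia_i}.
$$

The weights $m_{\mathbf a}$ are smooth and strictly positive, and they sum to $1-\tau$.

*Step 3: assembling the label.* Order the multi-indices $\mathbf a$ lexicographically, with the coordinates in $S$ first. Tile $[\tau/4,\,1-3\tau/4]$ by consecutive intervals of lengths $m_{\mathbf a}(s)$. Let $f_i^0(s,v,\cdot)$ equal $\tilde\rho_{ia_i}$ on the interval indexed by $\mathbf a$, and equal $1$ for all other $v\in\mathbb R$. Then
$$\int_0^1\prod_if_i^0\,dv=Qf.$$
For $i\in S$, the function $f_i^0$ does not depend on $s$, because its jump positions are determined by the $S$-marginal of $f$.

Mollify each $f_i^0$ in $v$ with a nonnegative kernel supported in $[-\sigma,\sigma]$, where $\sigma<\tau/8$ and $2\sigma<\min_{\mathbf a,s} m_{\mathbf a}(s)$. The resulting functions $f_i$ are smooth in all variables.

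The transition zones are disjoint, and the contribution of each one does not depend on its position. Hence

$$
\int_0^1\prod_if_i\,dv=Qf+\sigma H(y),
$$

where $H$ is a finite sum of products of bounded smooth functions. It has zero integral and depends on neither $s$ nor $\sigma$.

Set $g=(2/\tau)(f-Qf-\sigma H)$. Its integral is zero. Its $S$-marginal does not depend on $s$, since each $Q_i$ preserves integrals. Choose first $N$ and $\omega$, and then $\sigma$, so that Step 1 applies to $g$.

All the $f_i$ equal $1$ on $[1-5\tau/8,\,1-\tau/8]$, an interval of length $\tau/2$. Replace them there by the rescaled factors of $1+g$. The integral becomes $Qf+\sigma H+\frac\tau2g=f$, and the lemma holds with $\eta=\tau/8$. ∎

### A.2 Passing from one block to the next

Fix a smooth chain on $M$ and $\theta\in(0,1)$.

**Factorising one step.** Lemma A.1, applied without the parameter $s$, gives $\eta>0$ and smooth positive functions $\alpha,\beta$ on $\mathbb R\times M$ with

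$$
p(y,x)=\int_0^1\alpha(w,y)\,\beta(w,x)\,dw. \tag{6}
$$

Both functions equal $1$ when $w\notin(\eta,1-\eta)$. By Eq. 1, both integrate to $1$ in either variable, with $w$ ranging over $[0,1]$. Their restrictions to $[0,1]$ also define smooth functions on $\mathbb T\times M$. We use these periodic versions only when the first argument lies in $\mathbb T$.

A second application of the lemma, to $\beta$ on $\mathbb T\times M$, gives

$$
\beta(z_1,x)=\int_{\mathbb T}\kappa(u_1,z_1)\,\gamma(u_1,x)\,du_1,\qquad \int\kappa\,du_1=\int\gamma\,dx=1. \tag{7}
$$

Let $\iota:\mathbb T\to[0,1]$ be the tent map followed by a smooth nondecreasing function that is the identity on $[\eta,1-\eta]$, equals $0$ near $0$, and equals $1$ near $1$. Then $\iota$ is smooth. The tent map preserves Lebesgue measure, and the second function does not change the values of $\alpha$ or $\beta$. Therefore

$$
\int_{\mathbb T}\alpha(\iota(w),y)\,\beta(\iota(w),x)\,dw=p(y,x), \tag{8}
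$$

and each factor alone has integral $1$ in $w$.

Choose a smooth $\chi:\mathbb T\to[0,1]$ supported in $\{\iota=0\}$, with $\bar\chi=\int\chi>0$.

**The affine update.** Each block has an entry label $u=(u_1,u_2)\in\mathbb T^2$ and an exit label $o=(w,z,t)\in\mathbb T\times\mathbb T^2\times\mathbb T$. For $\phi\in\mathbb T$ put $\mathbf e(\phi)=\sqrt2(\cos2\pi\phi,\sin2\pi\phi)$. Then $\int\mathbf e=0$ and $\int\mathbf e\mathbf e^\top$ is the identity matrix. Define

$$
K(z,u)=\varepsilon\,\kappa(u_1,z_1)\;\mathbf e(z_2)\cdot\mathbf e(u_2),\qquad K_*=\sup|K|,
$$

where $\varepsilon>0$ is so small that $2K_*\le\theta$ and $4K_*\le\eta$. Given the exit label $o$ of a block and the entry label $u'$ of the next, the update of $s$ is

$$
s^+(s,o,u')=\iota(w)+\chi(w)\bigl(K_*+K(z,u')\bigr)\bigl(s+\cos2\pi t\bigr). \tag{9}
$$

This is affine in $s$, with multiplier in $[0,\theta]$. If $\chi(w)\ne0$ and $s\in I$, then $\iota(w)=0$ and $|s^+|\le\eta$. Otherwise $s^+=\iota(w)$. In both cases

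$$
s^+\in I,\qquad \beta(s^+,\cdot)=\beta(\iota(w),\cdot). \tag{10}
$$

**The weak dependence.** Let $\delta>0$ be small. By Eq. 1 we can choose $n\ge2$ such that

$$
q=p_{n-1}-1\quad\text{satisfies}\quad\|q\|_\infty\le\delta^3.
$$

The function $q$ has zero integral in each variable. If a block of $n$ states ends at $y$, the first and last states of the next block have joint density

$$
\Gamma(y;x',y')=p(y,x')\bigl(1+q(x',y')\bigr).
$$

Define

$$
\begin{aligned}
G(x,y)&=\bigl(\delta(1+q(x,y)),\ q(x,y)/\delta\bigr)\in\mathbb R^2,\\
\Psi(u;x,y)&=(\gamma(u_1,x)-1)\;\mathbf e(u_2)\cdot G(x,y),\\
\psi(u,y)&=\int\Psi(u;x,y)\,dx,\\
R(s,u,z,y)&=\frac{\alpha(z_1,y)-1}{\varepsilon\bar\chi}\;\mathbf e(z_2)\cdot\bigl(s\psi(u,y)/\delta,\ \delta\bigr).
\end{aligned}
$$

Since $\int(\gamma-1)\,dx=0$, only the terms containing $q$ contribute to $\psi$. Hence $\psi=O(\delta^2)$ and $\int\psi\,dy=0$. Both $\Psi$ and $R$ are $O(\delta)$. These bounds are uniform, with constants independent of $\delta$ and $n$.

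Since $\int(\alpha-1)\,dy=0$, we can write

$$
\int R\,dy=s\,A(u,z),\qquad A=O(\delta),\qquad \int A\,dz=0,
$$

where $A$ is smooth and does not depend on $s$. Finally, set

$$
\begin{aligned}
D(s,u;x,y)&=\beta(s,x)+q(x,y)+s\Psi(u;x,y),\\
J(s,u;o,y)&=\alpha(\iota(w),y)+s\psi(u,y)+A(u,z)+2\cos(2\pi t)\,(R-sA).
\end{aligned} \tag{11}
$$

The functions $\alpha$ and $\beta$ are bounded below. We fix $\delta$, and with it $n$, so that $D$ and $J$ are strictly positive for all $s\in I$. Their marginals are

$$
\int D\,dx=\int J\,do=1+s\psi(u,y),\qquad \int J\,dy=1+A(u,z). \tag{12}
$$

Thus, given $(s,u)$, the function $D$ is a density for the two endpoints of a block. The function $J$ is a density for its exit label and its last point. The exit label has a law that does not depend on $s$, which will keep the recurrence linear.

**Lemma A.2 (Intertwining identity).** *For all $s\in I$, $u\in\mathbb T^2$ and $y,x',y'\in M$,*

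$$
\iint J(s,u;o,y)\,D\bigl(s^+(s,o,u'),u';x',y'\bigr)\,do\,du'=\bigl(1+s\psi(u,y)\bigr)\,\Gamma(y;x',y'). \tag{13}
$$

*Proof.* Abbreviate $p=p(y,x')$, $q=q(x',y')$ and $\psi=\psi(u,y)$. We integrate the three terms of $D$ separately.

*The term $\beta$.* We have $\iint J\,dz\,dt=\alpha(\iota(w),y)+s\psi$. By Eqs. 10 and 8, this term contributes $p+s\psi$.

*The term $q$.* By Eq. 12, it contributes $(1+s\psi)q$.

*The term $s^+\Psi$.* Since $\int\Psi\,du'=0$, the parts of $s^+$ that do not depend on $u'$ drop out. Therefore

$$
\int s^+\,\Psi(u';x',y')\,du'=\chi(w)(s+\cos2\pi t)\,\Theta(z),
$$

where, by Eq. 7,

$$
\Theta(z)=\int K(z,u')\Psi(u';x',y')\,du'=\varepsilon\,(\beta(z_1,x')-1)\;\mathbf e(z_2)\cdot G(x',y').
$$

On the support of $\chi$ we have $\alpha(\iota(w),y)=1$, so there

$$
\int(s+\cos2\pi t)\,J\,dt=s(1+s\psi+A)+(R-sA)=s(1+s\psi)+R.
$$

The first summand does not depend on $z$, and $\int\Theta\,dz=0$. By Eq. 6, the contribution of this term is thus

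$$
\bar\chi\int R\,\Theta\,dz=(p-1)\,\bigl(s\psi/\delta,\ \delta\bigr)\cdot G(x',y')=(p-1)(s\psi+q+s\psi q).
$$

The three contributions add up to

$$
p+(s\psi+q+s\psi q)+(p-1)(s\psi+q+s\psi q)=p\,(1+s\psi)(1+q).\qquad∎
$$

### A.3 Proof of Theorem 4.1

*Step 1: the density of one block.* For $\mathbf x=(x_1,\dots,x_n)\in M^n$, let

$$
B(\mathbf x)=\frac{\prod_{i=1}^{n-1}p(x_i,x_{i+1})}{1+q(x_1,x_n)}.
$$

This is the density of the interior points given the endpoints. Define

$$
F(s;u,o,\mathbf x)=\frac{J(s,u;o,x_n)}{1+s\psi(u,x_n)}\,D(s,u;x_1,x_n)\,B(\mathbf x). \tag{14}
$$

The function $F$ is smooth and positive. Integrate out the interior points, then $x_1$, then $x_n$. By Eq. 12, the result is $1+A(u,z)$.

Hence $F(s;\cdot)$ is a probability density, its $(u,o)$-marginal does not depend on $s$, and its $u$-marginal is uniform. Apply Lemma A.1, with $S$ consisting of the two coordinates $u$ and $o$:

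$$
F(s;u,o,\mathbf x)=\int_0^1f_{\rm in}(v,u)\,f_{\rm out}(v,o)\prod_{i=1}^nr_i(v,s,x_i)\,dv. \tag{15}
$$

The factors $r_i$ are the readouts. Uniformity of the $u$-marginal gives $\int_0^1 f_{\rm in}(v,u)\,dv=1$.

*Step 2: the gates.* At the end of a block with state $(v,s)$, make the following draws:

- draw $o$ from $f_{\rm out}(v,\cdot)$;
- draw a new label $v'=\xi^1$ uniformly;
- draw $u'$ from $f_{\rm in}(v',\cdot)$.

The next state is $(v',s^+(s,o,u'))$.

Sample $o$ and $u'$ by successively inverting conditional distribution functions, using four and two further coordinates of $\xi$. The densities are smooth and strictly positive, so $o$ and $u'$ are smooth functions of $(v,\xi)\in[0,1]^8$. They do not depend on $s$. By Eq. 9, the update is Eq. 3 with

$$
a(v,\xi)=\chi(w)\bigl(K_*+K(z,u')\bigr),\qquad b(v,\xi)=\iota(w)+a(v,\xi)\cos2\pi t.
$$

Assumption 3.1 holds by Eq. 10 and the choice of $\varepsilon$.

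*Step 3: the initial law.* Fix the starting point $x_0$ and any $u^0\in\mathbb T^2$. Draw $o$ from $J(0,u^0;\cdot,x_0)$, which is a probability density by Eq. 12. Draw $u^1$ uniformly and independently, and put $s^1=s^+(0,o,u^1)$. Let $\mu_1$ be the law of $(s^1,u^1)$. By Lemma A.2,

$$
\int D(s,u;x,y)\,\mu_1(ds,du)=\Gamma(x_0;x,y). \tag{16}
$$

Finally, draw $v^1$ from the density $f_{\rm in}(\cdot,u^1)$ and start the stack at $(v^1,s^1)$.

*Step 4: the law of the output.* Use superscripts for the variables of successive blocks. The value $s^j$ is a function of $s^1$, the exit labels $o^1,\dots,o^{j-1}$ and the entry labels $u^2,\dots,u^j$. Once these are fixed, it does not involve any of the $v^i$.

We can therefore integrate out each $v^j$ separately using Eq. 15. The density of the first $N$ output blocks is

$$
\int\mu_1(ds^1,du^1)\prod_{j=1}^NF(s^j;u^j,o^j,\mathbf x^j)\;do^1\,du^2\,do^2\cdots du^N\,do^N. \tag{17}
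$$

Fix $\mathbf x^1,\dots,\mathbf x^N$. Define $\mu_{j+1}$ recursively as the image of the measure

$$
\mu_j(ds,du)\,F(s;u,o,\mathbf x^j)\,do\,du'
$$

under $(s,u,o,u')\mapsto(s^+(s,o,u'),u')$. Then Eq. 17 is the total mass of $\mu_{N+1}$.

Let $\Lambda_j$ be the density of the first $j$ blocks of the target chain at the same points. Set $\Lambda_0=1$ and $x^0_n=x_0$. We claim that

$$
\int D(s,u;x,y)\,\mu_{j+1}(ds,du)=\Lambda_j\,\Gamma(x_n^j;x,y). \tag{18}
$$

For $j=0$ this is Eq. 16. For $j\ge1$, insert Eq. 14 and integrate over $(o,u')$ using Lemma A.2. The factor $1+s\psi$ cancels, and the left side of Eq. 18 becomes

$$
\Gamma(x^j_n;x,y)\,B(\mathbf x^j)\int D(s,u;x_1^j,x_n^j)\,\mu_j(ds,du).
$$

By the induction hypothesis, the product of the last two factors is

$$
\Lambda_{j-1}\,p(x_n^{j-1},x_1^j)\bigl(1+q(x_1^j,x_n^j)\bigr)B(\mathbf x^j)=\Lambda_j.
$$

This proves Eq. 18. Both $D$ and $\Gamma$ integrate to $1$ in $(x,y)$, so $\mu_{N+1}$ has mass $\Lambda_N$. The output and the target thus have the same finite-dimensional distributions. ∎

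### A.4 Proof of Theorem 4.2

In this subsection $p_t$ denotes the density at continuous time $t$, and $P_t$ the corresponding operator on $L^2(\pi)$.

*Step 1: $p_{h/2}$ is regular and bounded below.* On a finite set this is immediate. For a diffusion, let $t=h/6$ and $C=\sup p_t$. By ellipticity, $p_t$ is smooth and positive. Choose a compact set $\mathcal K$ with $C\pi(\mathcal K^c)\le\frac12$. Restricting both intermediate points in the Chapman–Kolmogorov equation to $\mathcal K$ gives

$$
p_{3t}\ge\tfrac14\min_{\mathcal K\times\mathcal K}p_t>0.
$$

Every $P_{t/N}$ is Hilbert–Schmidt. Hence $P_t=(P_{t/N})^N$ lies in the Schatten class of exponent $2/N$ for every $N$, and its singular values $\sigma_j$ are rapidly decreasing. A singular value decomposition $P_t=\sum_j\sigma_j\,e_j\otimes e_j'$ gives

$$
p_{3t}(x,y)=\sum_j\sigma_j\,(P_te_j)(x)\,(P_t^*e_j')(y).
$$

The functions $P_\tau e_j$ and $P_\tau^*e_j'$ are bounded uniformly in $j$ and $\tau\ge t/2$. They solve parabolic equations with smooth coefficients. Interior estimates therefore bound all their derivatives at time $t$ on compact sets, uniformly in $j$. After normalisation, the expansion is regular.

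*Step 2: reduction to a torus.* Lemma A.1 gives

$$
p_{h/2}(x,y)=\int_{\mathbb T}\alpha(w,x)\beta(w,y)\,dw,\qquad\int\alpha\,dw=\int\beta\,dy=1.
$$

Each half-step can thus be made by drawing $w$ from $\alpha(\cdot,x)$ and then $y$ from $\beta(w,\cdot)$. Let $w_j$ be the label of the $j$-th half-step. The labels form a Markov chain on $\mathbb T$ with density

$$
\tilde p(w,w')=\int\beta(w,y)\,\alpha(w',y)\,dy,
$$

which is smooth and positive by properties 1 and 2 of the lemma.

Consequently $H_k=(w_{2k},w_{2k+1})$ is a smooth chain on $\mathbb T^2$. It starts from $H_0=(0,w_1)$, where $w_1$ has density $\alpha(\cdot,x_0)$. Given all the labels, the variables $X_{kh}$, $k\ge1$, are independent, with densities

$$
\frac{\beta(w_{2k},y)\,\alpha(w_{2k+1},y)}{\tilde p(w_{2k},w_{2k+1})}. \tag{19}
$$

Generate $H$ by Theorem 4.1, mixing the explicit initial laws over $H_0$. Compose its readouts with the kernel in Eq. 19. The new readouts are smooth, and the output has the law of $(X_{kh})_{k\ge1}$. ∎

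### A.5 Proof of Theorem 4.3

*Part (a), step 1: triangular structure.* Let $T$ be the random map taking $Z_1$ to $Z_{n+1}$. Without a flow gate,

$$
T_i(z)=A_iz_i+B_i(z_1,\dots,z_{i-1}).
$$

The real random variables $A_i$ do not depend on $z$ and satisfy $|A_i|\le\theta$ for some $\theta\in(0,1)$. Every derivative of $B_i$ is uniformly bounded. Put $\mathcal TF=\mathbb E[F\circ T]$.

Order multi-indices lexicographically, starting from the last coordinate, and write $\succ$ for this order. The chain rule gives

$$
\partial^\alpha(F\circ T)=A^\alpha\,(\partial^\alpha F)\circ T+\sum_{\beta\succ\alpha,\ |\beta|\le|\alpha|}c_{\alpha\beta}\,(\partial^\beta F)\circ T, \tag{20}
$$

with uniformly bounded coefficients $c_{\alpha\beta}$.

To see the restriction $\beta\succ\alpha$, differentiate in the order $z_L,\dots,z_1$. A term first departs from the leading one when some $\partial_j$ falls on a $B_i$ with $i>j$. This gives $F$ an extra derivative in coordinate $i$, after all the prescribed derivatives in coordinates $\ge i$ have been taken. Later differentiations never remove derivatives from $F$.

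*Part (a), step 2: removing the slow modes.* Fix $\rho\in(0,1)$ and an integer $r\ge1$ with $\theta^r<\rho$. Let $m_\alpha=\mathbb EA^\alpha\in\mathbb R$ and

$$
\Pi(x)=\prod_{|\alpha|<r}(x-m_\alpha).
$$

We claim that, for every smooth $F$,

$$
\|\mathcal T^N\Pi(\mathcal T)F\|_\infty=O(\rho^N). \tag{21}
$$

Call $\beta$ *negligible for $G$* if $\|\partial^\beta\mathcal T^NG\|_\infty=O(\rho^N)$. This property persists when a polynomial in $\mathcal T$ is applied to $G$.

Suppose that all $\beta\succ\alpha$ with $|\beta|<r$ are negligible for $G$. Then all $\beta\succ\alpha$ are negligible. Indeed, for $|\beta|\ge r$, Eq. 20 gives

$$
\|\partial^\beta\mathcal T^{N+1}G\|_\infty\le\theta^r\|\partial^\beta\mathcal T^NG\|_\infty+C\sum_{\beta'\succ\beta,\ |\beta'|\le|\beta|}\|\partial^{\beta'}\mathcal T^NG\|_\infty.
$$

For each $l$, we conclude by downward induction in the finite set $\{\beta\succ\alpha:\ |\beta|\le l\}$.

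In particular, the gradient of $\partial^\alpha\mathcal T^NG$ is $O(\rho^N)$, and so is its oscillation on $\mathcal Z$. Using Eq. 20 once more,

$$
\partial^\alpha\mathcal T^{N+1}G=m_\alpha\,\partial^\alpha\mathcal T^NG+O(\rho^N).
$$

Thus $\alpha$ is negligible for $(\mathcal T-m_\alpha)G$. Apply this to the indices with $|\alpha|<r$ in decreasing order, ending with $\alpha=0$. This proves Eq. 21.

*Part (a), step 3: comparison with the target.* Let $P\varphi=\lambda\varphi$ with $\varphi\ne0$, and put $F(z)=\int\varphi(y)r_1(z,y)\,dy$. If the stack generates the chain, then for $N\ge1$,

$$
\mathbb E\bigl[\overline{F(Z_1)}\,\mathcal T^NF(Z_1)\bigr]=\mathbb E\bigl[\overline{\varphi(Y_1)}\,\varphi(Y_{1+nN})\bigr]=\lambda^{nN}\,\mathbb E|\varphi(Y_1)|^2.
$$

The last expectation is positive because $Y_1$ has a positive density. Choose $\rho<|\lambda|^n$. Eq. 21 gives $\Pi(\lambda^n)\lambda^{nN}=O(\rho^N)$, so $\Pi(\lambda^n)=0$. All the roots of $\Pi$ are real, which contradicts the hypothesis.

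*Part (b).* Chebyshev expansion approximates $r_2(z,\cdot)$ in $L^2(M)$, uniformly on $\mathcal Z$ and with error $Ce^{-cN}$, by a polynomial of degree less than $N$ in each coordinate of $z$. The joint density of $(Y_1,Y_2)$ is

$$
p(x_0,y_1)\,p(y_1,y_2)=\mathbb E\bigl[r_1(Z_1,y_1)\,r_2(Z_2,y_2)\bigr].
$$

The function $r_1$ is bounded, and $p(x_0,\cdot)$ is bounded below. Hence $P$ lies within Hilbert–Schmidt distance $C'e^{-cN}$ of an operator of rank at most $N^L$.

By Weyl's law, the $(N^L+1)$-th singular value of the heat operator $P$ is at least $\exp(-C''N^{2L/d})$. Letting $N\to\infty$ forces $2L/d\ge1$. ∎

### A.6 Proof of Corollary 4.4

*Step 1: a smooth sampler for the readout.* Choose finitely many vector fields that span every tangent space of $M$. Compose their flows for times in a small closed cube centred at the origin. From any starting point, this is a submersion near the cube. The image of the open cube contains a ball of fixed radius around that point.

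Repeating the composition finitely many times and rescaling, we obtain a submersion $\Phi$ near $[-1,1]^l$ that maps $(-1,1)^l$ onto $M$.

Let $\zeta$ be the coordinatewise hyperbolic tangent of a standard Gaussian vector in $\mathbb R^l$. Its density is smooth on $\mathbb R^l$, supported in the cube and positive inside it. Hence $\Phi(\zeta)$ has a smooth positive density $r_0$ on $M$.

We now use the construction of Moser (1965). Fix a Riemannian metric whose volume is $\pi$, and solve $\Delta U=r_0-r_k(z,\cdot)$ with $\int U=0$. The time-one flow of the vector field

$$
\frac{\nabla U}{(1-t)r_0+t\,r_k(z,\cdot)}
$$

transports $r_0$ to $r_k(z,\cdot)$ and depends smoothly on $z$. The exact output can therefore be written as $Y_k=g_k(v_k,s_k,\zeta_k)$, with $g_k$ smooth on a compact box.

*Step 2: approximation.* By Yarotsky (2017, Theorem 1), a $C^r$ function on a $j$-dimensional box is approximated uniformly to accuracy $\epsilon'$ by a ReLU network with $O\bigl(\epsilon'^{-j/r}(1+\log(1/\epsilon'))\bigr)$ weights. Apply this to $a$, $b$ and the coordinates of the $g_k$, with $r$ so large that $j/r<\gamma$ in each case.

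Clip $\hat a$ to $[0,\theta]$, and clip the input $\hat s$ of $\hat g_k$ to $I$. Run the exact and approximate stacks with the same initial state and the same noise. Their labels $v_k$ agree. Since $|s_k|\le1$, each update satisfies

$$
|\hat s_{k+1}-s_{k+1}|\le\theta\,|\hat s_k-s_k|+2\epsilon'.
$$

It follows that $|\hat s_k-s_k|\le2\epsilon'/(1-\theta)$ for all $k$, and hence

$$
\sup_k|\hat Y_k-Y_k|\le\epsilon'\Bigl(1+\frac{2\max_k\operatorname{Lip}(g_k)}{1-\theta}\Bigr).
$$

By Theorem 4.1, $(Y_k)$ is a copy of the target chain. Taking $\epsilon'$ to be a sufficiently small fixed multiple of $\epsilon$ completes the proof. ∎
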